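# Independent checks limit spin-glass order: a square-root ceiling on the temperature of shattering with extensive barriers in LDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spin models built from strongly expanding low-density parity-check (LDPC) codes with linearly independent checks have spin-glass order at low temperature. We determine how far in temperature such order can extend, up to a factor $O(\sqrt{\log b})$, where $b$ bounds the number of checks per spin. Throughout, Gibbs state components are required to have extensive free-energy barriers. For every bounded-degree Hamiltonian made of independent parity checks of unit strength, on any graph, the glass temperature obeys $T_{\rm G}\le\frac12\sqrt{b-1}$. Rate-$\frac12$ Gallager codes of large odd degree are spin glasses up to $T=\Theta(\sqrt{b/\log b})$. The upper bound rests on a structure theorem valid at all temperatures: when the checks are independent, one bottleneck that divides the Gibbs weight forces shattering, at that temperature and at all lower ones. As a consequence, sufficiently strong expander codes with independent checks and positive rate have an intermediate phase of weak ergodicity breaking, and $T_{\rm mem}/T_{\rm G}$ can be arbitrarily large. For the Hamming Tanner–Ising model on uniformly random 7-regular graphs we prove $0.46<T_{\rm G}<0.87$ and $T_{\rm mem}>1.14$.

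## I. INTRODUCTION

A glass transition need not appear in the free energy. When the interactions of a spin model are independent parity checks, the partition function is that of free spins. The Gibbs state can nevertheless break into exponentially many pieces that local dynamics cannot connect [2–5]. To locate the transition, one has to study the geometry of configuration space.

Placke, Sommers, Breuckmann, Rakovszky and Khemani [1] proved that strong code expansion and the absence of redundant checks produce spin-glass order. For a $(\delta,\gamma)$-expanding code, their argument needs $T<\delta\gamma/(2\ln2)$, which is below $1$ whatever the degree. They also proposed a phase diagram with two transitions. Long-lived states appear below a memory temperature $T_{\rm mem}$, and the Gibbs state shatters below a lower temperature $T_{\rm G}$. A heuristic suggested a ratio of about two between them, and a proof of the intermediate phase was left open.

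Later work approaches this picture from several sides. Sommers and Huse [6] analyzed one model of Ref. [1] by the cavity method and by simulation, and noted that neither expansion nor a bound on redundancies had been proved for it. Yin, Li, Placke and Khemani [7] excluded a glass phase for stabilizer models without local redundancies in finite spatial dimensions. In random $p$-spin models, shattering has been established over wide temperature ranges [8–10]. We know of no earlier bound that separates the two temperatures for a general class of expander codes.

**We prove a ceiling on the glass temperature of every redundancy-free LDPC Hamiltonian, and show that expander codes nearly reach it.** All statements concern extensive free-energy barriers, which is the kind constructed in Ref. [1].

The main contributions are the following.

- **Independent checks of unit strength, with at most $b$ per spin, force $T_{\rm G}\le\frac12\sqrt{b-1}$.** Gallager codes come within a factor $O(\sqrt{\log b})$ of this bound.
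- **With independent checks, strong ergodicity breaking always means shattering.** Moreover, $T_{\rm G}$ and $T_{\rm mem}$ are sharp thresholds, so no phase is re-entrant.
- **The intermediate phase exists for all sufficiently strong expander codes with independent checks and positive rate.** It also exists in the Hamming Tanner–Ising model on uniformly random regular graphs.

The ceiling is proved in two steps. We first translate a given bottleneck by operators that flip individual checks. A linear-algebra argument shows that the translates cut the Gibbs state into exponentially small pieces. We then construct, above the ceiling, a local procedure whose output is an exact Gibbs sample up to errors on a small fraction of the checks. Such a procedure cannot exist for a shattered state.

Several ingredients are borrowed. We use information percolation [11–13] and the cluster counting of Dumer, Kovalev and Pryadko [14]. Inserting constraints one at a time with local corrections follows Efthymiou [15]. The conflict between shattering and stable sampling is due to El Alaoui, Montanari and Sellke [10]. Our lower bounds use the classical Bhattacharyya estimate.

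Sections II and III define the temperatures and the models. Section IV states the general results and explains their proofs, and Sec. V treats two examples. Complete proofs are in the appendices.

## II. GIBBS STATE COMPONENTS AND THE TWO TEMPERATURES

Consider a family of bounded-degree Hamiltonians on $\mathbb F_2^n$, with Gibbs state $\mu$ at a fixed temperature $0<T<\infty$. Constants may depend on the family and on $T$, but not on $n$. We write $|x|$ for Hamming weight, $e_j$ for unit vectors and $h$ for the binary entropy in bits.

The boundary of a set $\Omega$ is

$$\partial\Omega=\{x:\ 1_\Omega(x)\ne1_\Omega(x+e_j)\text{ for some }j\}.$$

A nonempty set has an *extensive barrier* if, for a constant $c>0$,

$$\mu(\partial\Omega)\le e^{-cn}\mu(\Omega).\tag{1}$$

Reference [1] uses an outer boundary of width $\eta n$. A single flip changes $\mu(x)$ by a bounded factor, so thickening a set by $\eta n$ flips multiplies its weight by at most $e^{O(h(\eta))n}$. Hence Eq. (1) holds for some $c$ exactly when the bottleneck ratio of Ref. [1] is exponentially small for some $\eta>0$.

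**Definition II.1.** The following objects are sequences indexed by an infinite set of system sizes.

- A *trap* is a set that satisfies Eq. (1) and has $\mu(\Omega)\le\frac12$. It is *heavy* if $\mu(\Omega)$ is bounded away from zero.
- A *decomposition* is a collection of disjoint sets $\Omega_j$, called components, that satisfy Eq. (1) with a common $c$ and have total weight tending to $1$.
- A decomposition is *shattered* if $s^{(\min)}_{\rm conf}=-\frac1n\log_2\max_j\mu(\Omega_j)$ is bounded away from zero.

Let $T_{\rm mem}$ be the supremum of the temperatures with a trap, and $T_{\rm G}$ the supremum of those with a heavy trap. An empty supremum is $0$.

*Spin-glass order* in the sense of Ref. [1] is shattering together with incongruence. The latter asks that the Shannon entropy density of the weights exceed the code rate $r$. Both hold if $\liminf s^{(\min)}_{\rm conf}>r$.

We will repeatedly use the following observation:

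$$\text{if there is no heavy trap, every decomposition has }\max_j\mu(\Omega_j)\to1.\tag{2}$$

Indeed, otherwise some union of components has weight bounded away from $0$ and $1$ along a subsequence. Its boundary has weight at most $e^{-cn}$, so it or its complement is a heavy trap. In particular, there is no spin-glass order with extensive barriers above $T_{\rm G}$.

## III. REDUNDANCY-FREE LDPC MODELS

Let $H\in\mathbb F_2^{m\times n}$ have rank $m$, and put $k=n-m$. Group its rows into $M$ *constraints* $H_1,\dots,H_M$ of $\kappa$ rows each. Every bit appears in at most $b$ constraints, and every constraint involves at most $w$ bits. The numbers $\kappa,b,w$ are fixed. The energy is

$$E(x)=2^{\kappa-1}V(x),\qquad V(x)=\#\{i:H_ix\ne0\}.$$

We call this a *redundancy-free family*. The main case is $\kappa=1$, where $E(x)=|Hx|$. Larger $\kappa$ covers the symmetrized Tanner–Ising models of Ref. [1], in the same normalization. For $\kappa=1$, the code is $(\delta,\gamma)$-*expanding* if $|Hx|\ge\gamma|x|$ whenever $|x|\le\delta n$.

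Put $Q=2^\kappa$ and $y=e^{-2^{\kappa-1}/T}$. Under $\mu$, the syndromes $H_ix$ are independent, with law

$$\pi(0)=\frac1{1+(Q-1)y},\qquad\pi(a)=y\,\pi(0)\quad(a\ne0).$$

Three functions of temperature will appear:

$$\theta=\frac{1-y}{1+(Q-1)y},\qquad q=\theta\,\frac{1-y}{1+y},\qquad B=\frac{2\sqrt y+(Q-2)y}{1+(Q-1)y}.\tag{3}$$

A sample of $\pi$ is set to $0$ with probability $\theta$ and is uniform otherwise. For $\kappa=1$ we have $q=\tanh^2(1/2T)$ and $B=1/\cosh(1/2T)$.

## IV. BOUNDS ON SPIN-GLASS ORDER

The first result needs no expansion.

**Theorem IV.1 (Shape of the phase diagram).** *Consider any redundancy-free family.*

*(a) If there is a trap at temperature $T$, then at every $T'\le T$ there are exponentially many disjoint traps.*

*(b) If there is a heavy trap at $T$, then at every $T'\le T$ there is a shattered decomposition.*

*Both conclusions hold along the same system sizes as the hypothesis.*

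Together with Eq. (2), this leaves three regimes. Above $T_{\rm mem}$ there is no trap. Below $T_{\rm G}$ the Gibbs state shatters. For $T_{\rm G}<T<T_{\rm mem}$ there are exponentially many traps, but every decomposition is dominated by one component. The last regime is the weak ergodicity breaking of Ref. [1].

**Theorem IV.2 (Ceiling).** *A redundancy-free family with $\kappa=1$ has no heavy trap, and hence no shattered decomposition, at any temperature with*

$$(b-1)\tanh^2(1/2T)<1.$$

*In particular, $T_{\rm G}\le\frac12\sqrt{b-1}$.*

Equality in this condition is the reconstruction threshold of the Ising model on the $b$-regular tree [11]. The bound does not depend on the check weight or on the presence of short loops.

**Theorem IV.3 (Lower bounds).** *Consider a $(\delta,\gamma)$-expanding redundancy-free family with $\kappa=1$ and $k/n\to r\in(0,1)$.*

*(a) There is a trap at every $T\le\gamma/\ln(6/\delta)$.*

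*(b) There is a heavy trap at every $T$ with $\cosh^\gamma(1/2T)\ge6/\delta$. If also $\gamma\ge8$ and $\delta<(1-r)^4/24$, there is spin-glass order at all these temperatures.*

The condition on $\delta$ can always be met by decreasing $\delta$. Comparing the last two theorems gives the intermediate phase.

**Corollary IV.4 (Weak ergodicity breaking).** *A family as in Theorem IV.3 with $\gamma>\frac12\sqrt{b-1}\,\ln(6/\delta)$ has $0<T_{\rm G}<T_{\rm mem}$.*

### A. Independent checks turn one bottleneck into exponentially many

Each check can be flipped by an operator that leaves the other checks unchanged. The operator may act on many spins, but it changes Gibbs weights by a bounded factor. A product of $\epsilon n$ such operators therefore preserves an extensive barrier when $\epsilon$ is small.

Label each configuration by the translates of a given trap that contain it. If few labels can be reached from a configuration, the operators act on its label through a low-dimensional quotient space. Single spin flips act trivially, because they do not cross the barrier. They also span all syndromes, because the checks are independent. The quotient must then be trivial. So the label either does not respond at all or takes exponentially many values (App. A). The argument is related in spirit to the proof that locally testable codes need redundant tests [16].

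### B. Weak point-to-set correlations rule out shattering

Give the checks random signs. Without redundancies, this only translates the Gibbs state. Now insert the checks one at a time, and after each insertion resample a ball around the new check. Occasionally the spins outside the ball disfavor the prescribed sign. In that case we change the sign, which keeps the sample exact.

When point-to-set correlations are weak, few signs are changed. The resulting spins depend locally on independent random inputs, so two independent runs are joined by a path of small steps that avoids every barrier. The component of the sample can then be identified from the few changed signs, which carry too little information for a shattered state (App. B).

### C. Expansion nearly reaches the ceiling

A flip that changes $V$ constraints is suppressed by a factor $y^V$ near a ground state. Near a typical Gibbs sample, it fails to raise the energy with probability at most $B^V$. At high temperature, $\ln(1/y)$ is of order $1/T$, while $\ln(1/B)$ is of order $1/T^2$. This gives the two scales in Theorem IV.3 (App. C).

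### D. Comments

Independence is essential for the ceiling. Repeating every check $L$ times multiplies both $b$ and $T_{\rm G}$ by $L$.

When $\gamma\ll\ln(6/\delta)$, the two temperatures in Theorem IV.3 have ratio close to two, as in the heuristic of Ref. [1]. For strong expanders the true ratio can be much larger, as the next section shows.

## V. RESULTS ON GALLAGER CODES AND A TANNER–ISING MODEL

A statement holds for *typical* members of a random ensemble if there are events of probability tending to one such that it holds for every family chosen from those events. The traps constructed in this section exist at all large sizes.

**Theorem V.1 (Gallager codes).** *Let $b$ be odd and large. Typical Gallager codes with bit degree $b$ and check degree $2b$ are redundancy-free, and*

$$\Big(\tfrac14-o(1)\Big)\sqrt{\frac b{\ln b}}\le T_{\rm G}\le\Big(\tfrac12+o(1)\Big)\sqrt{\frac b{\ln b}},\qquad T_{\rm mem}\ge\frac b{2\ln(768b)},$$

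*where $o(1)$ refers to $b\to\infty$. Spin-glass order holds at every temperature up to the stated lower bound on $T_{\rm G}$.*

The exponent $\frac12$ in Theorem IV.2 is therefore optimal, and $T_{\rm mem}/T_{\rm G}\ge(1-o(1))\sqrt{b/\ln b}$ for these codes.

The method also works at small degree. Put bits on the edges of a uniformly random 7-regular graph, and order the edges at each vertex uniformly at random. Impose the $[7,4,3]$ Hamming code at every vertex, so that $\kappa=3$ and a violated vertex costs energy $4$.

**Theorem V.2 (Hamming Tanner–Ising model).** *Typical members of this ensemble have a full-rank check matrix, and*

$$0.46<T_{\rm G}<0.87,\qquad T_{\rm mem}>1.14.$$

The tree calculations of Ref. [1] predict $T_{\rm G}\approx0.704$ and $T_{\rm mem}\approx1.243$. Theorem V.2 proves weak ergodicity breaking on about half of that interval. The simulations of Refs. [1, 6] use a high-girth ensemble, which has the same local structure as ours but a different distribution.

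## VI. SUMMARY AND OUTLOOK

Among Hamiltonians with independent unit checks and bit degree at most $b$, the highest temperature of spin-glass order with extensive barriers is $b^{1/2+o(1)}$. Memory can survive up to temperatures of order $b/\log b$. Between the two thresholds, ergodicity is broken only weakly.

Four questions remain open.

1. We do not close the factor $\sqrt{\log b}$ for general codes.
2. The ceiling does not cover subextensive barriers, which the general definition of Ref. [1] permits.
3. Theorem IV.1 gives shattering at all $T<T_{\rm G}$, but we prove incongruence only in the range of Theorem IV.3.
4. We do not know whether $T_{\rm G}<T_{\rm mem}$ for every redundancy-free family with $T_{\rm G}>0$.

## REFERENCES

[1] B. Placke, G. M. Sommers, N. P. Breuckmann, T. Rakovszky and V. Khemani, Expansion creates spin-glass order in finite-connectivity models, arXiv:2507.13342.

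[2] M. Mézard and A. Montanari, *Information, Physics, and Computation* (Oxford, 2009).

[3] S. Franz, M. Mézard, F. Ricci-Tersenghi, M. Weigt and R. Zecchina, A ferromagnet with a glass transition, Europhys. Lett. **55**, 465 (2001).

[4] A. Montanari and G. Semerjian, Rigorous inequalities between length and time scales in glassy systems, J. Stat. Phys. **125**, 23 (2006).

[5] Y. Hong, J. Guo and A. Lucas, Quantum memory at nonzero temperature in a thermodynamically trivial system, Nat. Commun. **16**, 316 (2025).

[6] G. M. Sommers and D. A. Huse, Stable valleys in the glassy landscape of a low-density parity-check (LDPC) code, arXiv:2607.20421.

[7] C. Yin, Y. Li, B. Placke and V. Khemani, Local redundancies are necessary for long-lived memories in finite spatial dimensions, arXiv:2611.29689.

[8] A. El Alaoui, Near-optimal shattering in the Ising pure p-spin and rarity of solutions returned by stable algorithms, arXiv:2412.03511.

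[9] L. Zhou, N. Shutty, M. Sellke and S. P. Jordan, Gibbs sampling in the shattered phase by decoded quantum interferometry, arXiv:2609.40345.

[10] A. El Alaoui, A. Montanari and M. Sellke, Shattering in pure spherical spin glasses, arXiv:2307.04659.

[11] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on trees and the Ising model, Ann. Appl. Probab. **10**, 410 (2000).

[12] Y. Polyanskiy and Y. Wu, Application of information-percolation method to reconstruction problems on graphs, arXiv:1806.04195.

[13] E. Abbe and E. Boix-Adserà, An information-percolation bound for spin synchronization on general graphs, arXiv:1806.03227.

[14] I. Dumer, A. A. Kovalev and L. P. Pryadko, Thresholds for correcting errors, erasures, and faulty syndrome measurements in degenerate quantum codes, Phys. Rev. Lett. **115**, 050502 (2015).

[15] C. Efthymiou, A simple algorithm for sampling colorings of G(n, d/n) up to the Gibbs uniqueness threshold, SIAM J. Comput. **45**, 2087 (2016).

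[16] E. Ben-Sasson, V. Guruswami, T. Kaufman, M. Sudan and M. Viderman, Locally testable codes require redundant testers, SIAM J. Comput. **39**, 3230 (2010).

[17] H. S. Witsenhausen, On sequences of pairs of dependent random variables, SIAM J. Appl. Math. **28**, 100 (1975).

[18] O. Ordentlich and Y. Polyanskiy, Strong data processing constant is achieved by binary inputs, arXiv:2010.01987.

[19] R. Ahlswede and P. Gács, Spreading of sets in product spaces and hypercontraction of the Markov operator, Ann. Probab. **4**, 925 (1976).

[20] T. Richardson and R. Urbanke, *Modern Coding Theory* (Cambridge, 2008).

## Appendix A: The phase diagram from independent checks

### 1. Preliminaries

Append $k$ unit rows to $H$ to obtain an invertible matrix $\tilde H$. Its columns have weight at most $\kappa b+1$. Under $\mu$, the vector $\tilde Hx$ consists of at most $n$ independent *blocks*: $M$ syndromes with law $\pi$, and $k$ uniform bits.

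For $u\in\mathbb F_2^n$ and a set $A$, define

$$\tau_ux=x+\tilde H^{-1}u,\qquad A^{+\ell}=\bigcup_{|u|\le\ell}\tau_uA.$$

The map $\tau_u$ changes at most $|u|$ syndromes. Hence, for $\epsilon\le\frac12$,

$$y^{|u|}\le\frac{\mu(\tau_ux)}{\mu(x)}\le y^{-|u|},\qquad\mu(A^{+\epsilon n})\le e^{\omega(\epsilon)n}\mu(A),\tag{A1}$$

where $\omega(\epsilon)=h(\epsilon)\ln2+\epsilon\ln(1/y)$ tends to zero with $\epsilon$.

### 2. Traps survive cooling

**Lemma A.1.** *A trap at $T$ yields a trap at every $T'<T$. A heavy trap yields a heavy trap.*

*Proof.* Let $\mu'$ and $\theta'>\theta$ belong to $T'$. Draw $x'\sim\mu'$, and independently draw $z$ from the Gibbs state with parameter $\theta/\theta'$. Convolution multiplies these parameters, so $x=x'+z$ has law $\mu$.

The pairs formed by corresponding blocks of $\tilde Hz$ and $\tilde Hx$ are independent. Each pair has a joint law of full support, so its maximal correlation is at most a constant $\rho<1$. The maximal correlation of a product of independent pairs is the largest of the individual ones [17]. Thus $\operatorname{Var}\mathbb E[f(x)\mid z]\le\rho^2\operatorname{Var}f(x)$ for every $f$.

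Take $f=1_\Omega$ for a trap $\Omega$, and put $\varphi(z)=\mu'(\Omega+z)$. Then

$$\mathbb E\,\varphi(1-\varphi)\ge\tfrac12(1-\rho^2)\mu(\Omega),\qquad\mathbb E\,\mu'(\partial(\Omega+z))=\mu(\partial\Omega)\le e^{-cn}\mu(\Omega).$$

For large $n$, some $z$ therefore satisfies

$$\varphi(1-\varphi)\ge e^{cn/2}\mu'(\partial(\Omega+z))+\tfrac14(1-\rho^2)\mu(\Omega).$$

The lighter of $\Omega+z$ and its complement has weight at least $\varphi(1-\varphi)$. The two sets have the same boundary, so the lighter one is the required trap. ∎

### 3. Translates of a trap

Fix a set $\Omega$ and an integer $\ell\ge\kappa b+1$. The *label* of $x$ is the function

$$\Phi_x(u)=1_\Omega(\tau_ux),\qquad|u|\le3\ell.$$

A *cell* is the set of all configurations with a given label. It is *flat* if its label is constant on $\{|u|\le\ell\}$. Put $D=(\partial\Omega)^{+3\ell}$.

If $x$ and $x+e_j$ have different labels, then $\tau_ux\in\partial\Omega$ for some $|u|\le3\ell$, so $x\in D$. Each configuration lies in the boundaries of at most $n+1$ cells. Summing over cells $K$,

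$$\sum_K\mu(\partial K)\le(n+1)\mu(D).\tag{A2}$$

**Lemma A.2.** *Let $K$ be a cell that is not flat and is not contained in $D$. There is a set $A$ of $\ell$ coordinates such that the sets $\tau_uK$, $u\in\mathbb F_2^A$, are pairwise disjoint. In particular, $\mu(K)\le(1+y)^{-\ell}$.*

*Proof.* Choose $x\in K\setminus D$ and write $\Phi=\Phi_x$. Call $v$ a *period* if $|v|\le\ell$ and $\Phi(u+v)=\Phi(u)$ for all $|u|\le2\ell$. Let $A$ be maximal among the sets of at most $\ell$ coordinates that support no nonzero period.

Suppose that $|A|<\ell$. For each $i\notin A$, maximality gives a period $e_i+\psi_i$ with $\psi_i\in\mathbb F_2^A$. For $i\in A$ put $\psi_i=e_i$. The assignment $e_i\mapsto\psi_i$ defines a linear surjection $\psi:\mathbb F_2^n\to\mathbb F_2^A$.

Let $u$ have at most $\ell$ nonzero entries outside $A$. Remove these entries one at a time by adding the corresponding periods. Every intermediate vector has weight at most $2\ell$, so

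$$\Phi(u)=\Phi(\psi u).\tag{A3}$$

Now let $u\in\mathbb F_2^A$ and let $j$ be any bit. Since $x\notin D$, we have $\tau_ux\notin\partial\Omega$. Also $\tau_ux+e_j=\tau_{u+\tilde He_j}x$. With Eq. (A3), this gives

$$\Phi(u)=\Phi(u+\tilde He_j)=\Phi(u+\psi\tilde He_j).$$

The vectors $\psi\tilde He_j$ span $\mathbb F_2^A$, because $\tilde H$ is invertible. So $\Phi$ is constant on $\mathbb F_2^A$. By Eq. (A3), $K$ is flat, a contradiction. Hence $|A|=\ell$.

Suppose next that $\tau_{u'}K$ meets $\tau_{u''}K$ for some $u',u''\in\mathbb F_2^A$, and put $v=u'+u''$. Then some $x'\in K$ has $\tau_vx'\in K$. For $|u|\le2\ell$,

$$\Phi(u)=\Phi_{\tau_vx'}(u)=\Phi_{x'}(u+v)=\Phi(u+v).$$

So $v$ is a period supported in $A$, and $v=0$. Finally, disjointness and Eq. (A1) give $1\ge\sum_{u\in\mathbb F_2^A}y^{|u|}\mu(K)=(1+y)^\ell\mu(K)$. ∎

### 4. Proof of Theorem IV.1

By Lemma A.1 we may take $T'=T$. Let $\Omega$ be a trap with exponent $c$. Set $\ell=\lfloor\epsilon n\rfloor$, where $0<\epsilon\le\frac16$ satisfies $\omega(3\epsilon)\le c/8$. Then $\mu(D)\le e^{-cn/2}\mu(\Omega)$ and $y^{-2\ell}\le e^{cn/8}$.

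Call a cell *leaky* if $K\subseteq D$ or $\mu(\partial K)>e^{-cn/4}\mu(K)$. By Eq. (A2), the leaky cells have total weight at most $(n+2)e^{-cn/4}\mu(\Omega)$.

(a) Resampling one block cannot change $1_\Omega(x)$ when $x$ lies in a flat cell. The Efron–Stein inequality therefore gives

$$\tfrac12\mu(\Omega)\le\operatorname{Var}1_\Omega\le\tfrac n2\,\mu(\text{non-flat cells}).$$

For large $n$, some cell $K$ is thus neither flat nor leaky. Lemma A.2 gives $2^\ell$ disjoint translates of $K$. By Eq. (A1), each has bottleneck ratio at most $y^{-2\ell}e^{-cn/4}\le e^{-cn/8}$. At most one of them has weight above $\frac12$, and the others are traps.

(b) Under a product measure on at most $n$ blocks, two sets at block Hamming distance at least $a$ have weights whose product is at most $e^{-a^2/n}$. This follows by applying McDiarmid's inequality to the distance from one of the sets.

The flat cells inside $\Omega$ are at block distance at least $\ell/\kappa$ from its complement. The flat cells outside $\Omega$ are equally far from $\Omega$. If $\Omega$ is heavy, the flat cells therefore have exponentially small total weight. The cells that are neither flat nor leaky form a decomposition, and it is shattered by Lemma A.2. ∎

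## Appendix B: The ceiling on the glass temperature

### 1. Shattering requires point-to-set correlations

Two constraints are adjacent if they share a bit. For a radius $R$, let $\Lambda_i$ be the set of bits appearing in constraints at distance at most $R$ from $i$.

In the *planted model*, $Y\in\mathbb F_2^n$ is uniform and $J_i=H_iY+\sigma_i$, with independent $\sigma_i\sim\pi$. Define the point-to-set information, in bits, by

$$\iota_R=\frac1M\sum_iI\big(H_iY\,;\,Y_{\Lambda_i^c},(J_l)_{l\ne i}\big).$$

**Proposition B.1.** *If a redundancy-free family has $\inf_R\limsup_n\iota_R=0$ at temperature $T$, it has no heavy trap at $T$.*

*Proof.* Suppose there is one. Theorem IV.1 gives a constant $c>0$ and a decomposition such that every component has weight at most $e^{-cn}$, and the union $\Gamma$ of their boundaries has weight at most $e^{-cn}$. Fix $0<\epsilon\le\frac16$ with $\omega(3\epsilon)\le c/2$. Then fix $R$ with $\sqrt{\iota_R}\le\epsilon/2$ for large $n$.

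*Step 1: a local procedure.* Color the constraints with a bounded number of colors, so that constraints of the same color are at distance greater than $2R+2$. Number them in order of color.

The input $\xi$ consists of two uniform strings $Z,Y^{(0)}\in\mathbb F_2^n$ and one random seed for each constraint, all independent. Before step $i$ we hold a string $Y^{(i-1)}$ and values $J_1,\dots,J_{i-1}$. Using seed $i$, do the following.

1. Let $P_i$ be the planted conditional law of $J_i$, given the current bits outside $\Lambda_i$ and $J_1,\dots,J_{i-1}$. Draw $J_i$ given $H_iZ$ according to a maximal coupling of $P_i$ with the uniform law.
2. Redraw the bits in $\Lambda_i$ from their planted conditional law, given the other bits and $J_1,\dots,J_i$. Call the result $Y^{(i)}$.

Since $H$ has full rank, $H_iZ$ is uniform and independent of everything used in earlier steps. So $J_i$ has conditional law $P_i$. By induction, $(Y^{(i)},J_1,\dots,J_i)$ has exactly the planted law.

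The probability that $J_i\ne H_iZ$ is the expected total variation distance between $P_i$ and the uniform law. By Pinsker's inequality and data processing, this is at most the square root of the $i$-th mutual information in $\iota_R$.

Define

$$X=Y^{(M)}+Z,\qquad d=(J+HZ,\,0)\in\mathbb F_2^n,\qquad\hat X=\tau_dX.$$

Jensen's inequality gives $\mathbb E|d|\le\kappa M\sqrt{\iota_R}\le\epsilon n/2$. The syndrome $H\hat X=HY^{(M)}+J$ has law $\pi^{\otimes M}$. Adding a codeword to $Z$ preserves the law of the input and adds the same codeword to $\hat X$. Hence $\hat X$ has law exactly $\mu$.

Step $i$ reads only its seed, $H_iZ$, and the bits and values $J_l$ of constraints that meet $\Lambda_i$. It writes only $J_i$ and the bits of $\Lambda_i$. Steps of the same color therefore do not interact. Since the degrees and the number of colors are bounded, changing one input coordinate changes at most a constant number $C$ of entries of $X$ and $d$. By McDiarmid's inequality, $|d|\le\epsilon n$ except with exponentially small probability.

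*Step 2: interpolation.* The input has $L\le3n$ coordinates. Take independent inputs $\xi_0$ and $\xi_L$, and pass from one to the other by replacing one coordinate at a time. Each intermediate input $\xi_t$ has the original law. Write $X_t,d_t,\hat X_t$ for its outputs.

By Eq. (A1) and a union bound, the following holds with probability tending to one: $\hat X_0$ lies in a component, and for every $t$,

$$|d_t|\le\epsilon n,\qquad\hat X_t\notin\Gamma^{+3\epsilon n}.$$

On this event, consider the points $\tau_{d_0}X_t=\tau_{d_0+d_t}\hat X_t$. Consecutive points differ in at most $C$ bits. Join them by shortest paths of single flips. Every point on the resulting path equals $\tau_u\hat X_t$ for some $t$, with

$$|u|\le2\epsilon n+C(\kappa b+1)\le3\epsilon n.$$

The path thus avoids $\Gamma$, and never leaves the component of its starting point $\hat X_0$.

With probability tending to one, $\hat X_0$ therefore lies in a component that meets $\{\tau_uX_L:|u|\le\epsilon n\}$. But $\hat X_0$ has law $\mu$ and is independent of $X_L$. The probability of this event is at most $2^{h(\epsilon)n}e^{-cn}\le e^{-cn/2}$, a contradiction. ∎

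### 2. Comparison with erasures

Let $S$ contain each constraint independently with the probability $q$ of Eq. (3). Call constraint $i$ *loose* if, for every $a\in\mathbb F_2^\kappa$, some $g$ supported in $\Lambda_i$ satisfies $H_ig=a$ and $H_lg=0$ for all $l\in S\setminus\{i\}$. Otherwise call it *pinned*. Let $f_R$ be the probability of being pinned, averaged over $i$.

**Lemma B.2.** $\iota_R\le\kappa f_R$.

*Proof.* We follow Ref. [12]. The contraction coefficient of a channel is the least $\eta$ such that $I(U;\text{output})\le\eta\,I(U;\text{input})$ for every Markov chain $U\to\text{input}\to\text{output}$. It equals the largest coefficient among restrictions of the channel to two inputs [18]. For a binary symmetric channel with crossover probability $p$ it is $(1-2p)^2$ [19].

Restrict the channel $a\mapsto a+\sigma$ to two inputs. With probability $(1+y)\pi(0)$ it acts as a binary symmetric channel with $p=y/(1+y)$. Otherwise it returns one of the other symbols, independently of the input. Its coefficient is therefore

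$$(1+y)\pi(0)\Big(\frac{1-y}{1+y}\Big)^2=q.$$

Let $\tilde J_l=H_lY$ if $l\in S$, and let $\tilde J_l$ be an erasure symbol otherwise. Replace the observations $J_l$, $l\ne i$, by $\tilde J_l$ one at a time. If $O$ denotes all other current observations, then

$$I(H_iY;J_l\mid O)\le q\,I(H_iY;H_lY\mid O)=I(H_iY;\tilde J_l\mid O).$$

No replacement decreases the information about $H_iY$.

After all replacements, fix a set $S$ for which $i$ is loose. Translating $Y$ by the vectors $g$ preserves all observations and shifts $H_iY$ arbitrarily, so the observations say nothing about $H_iY$. For any other $S$ they give at most $\kappa$ bits. ∎

### 3. Proof of Theorem IV.2

Let $\kappa=1$ and suppose that $i$ is pinned. By linear duality, there is a set $U\subseteq S\setminus\{i\}$ such that $H_i+\sum_{l\in U}H_l$ vanishes on $\Lambda_i$.

We build a sequence of distinct checks $i_0=i,i_1,\dots,i_R$, with $i_t$ at distance at most $t$ from $i$. Given $i_0,\dots,i_t$ with $t<R$, the sum $H_{i_0}+\dots+H_{i_t}$ is supported in $\Lambda_i$. It is nonzero because the checks are independent. Let $j$ be its first nonzero coordinate. The full sum over $U\cup\{i\}$ vanishes at $j$, so some unused check of $U$ contains $j$. Take it as $i_{t+1}$.

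The bit $j$ is determined by $i_0,\dots,i_t$, and at least one of its checks has already been used. So at most $(b-1)^R$ sequences can arise in this way. For each, the probability that $i_1,\dots,i_R\in S$ is $q^R$. Hence

$$f_R\le[(b-1)q]^R.$$

This tends to zero when $(b-1)\tanh^2(1/2T)<1$. Lemma B.2 and Proposition B.1 exclude a heavy trap, and Eq. (2) excludes shattering. The bound on $T_{\rm G}$ follows from $\tanh x<x$. ∎

## Appendix C: Lower bounds from expansion

For an integer $1\le t\le n/2$, put $\Sigma_t(\lambda)=\sum_{|g|=t}\lambda^{V(g)}$. Let $s(\pi)$ be the entropy of $\pi$ in bits.

**Lemma C.1.** *Consider a redundancy-free family with a codeword of weight at least $2t$.*

*(a) If $\Sigma_t(y)$ is exponentially small in $n$, there is a trap.*

*(b) If $\Sigma_t(B)$ is exponentially small, there is a heavy trap. Moreover, for each $\zeta>0$ there is a decomposition with*

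$$s^{(\min)}_{\rm conf}\ge\frac kn+\frac Mn\,s(\pi)-h(t/n)-\zeta.$$

*Proof.* (a) The ball $\{|x|<t\}$ is disjoint from its translate by the codeword, so its weight is at most $\frac12$. Its weight is at least $\mu(0)$, and its boundary has weight at most $(1+ny^{-b})\Sigma_t(y)\mu(0)$.

(b) Call $x$ *good* if $\mu(x+g)<\mu(x)$ for all $|g|=t$, and also $\mu(x)\le2^{-k-Ms(\pi)+\zeta n}$. Independence of the syndromes gives

$$\mu\{x:\mu(x+g)\ge\mu(x)\}\le\sum_x\sqrt{\mu(x)\mu(x+g)}=B^{V(g)}.$$

So the first condition fails with probability at most $\Sigma_t(B)$. The second fails with exponentially small probability by Hoeffding's inequality.

Two good configurations are never at distance exactly $t$, since each would be more likely than the other. Split the good set into its connected components under single flips. Each has diameter less than $t$, and hence at most $2^{nh(t/n)}$ elements.

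Every boundary point of a component is bad or adjacent to a bad point. The sum $\Delta$ of the boundary weights is therefore exponentially small. Discard the components whose bottleneck ratio exceeds $\sqrt\Delta$; their total weight is at most $\sqrt\Delta$. The remaining ones form a decomposition with the stated bound.

Each component is disjoint from its translate by the codeword, so its weight is at most $\frac12$. By Eq. (2), there is a heavy trap. ∎

*Proof of Theorem IV.3.* Suppose $3\lambda^\gamma\le\delta/2$ and set $t=\lfloor3\lambda^\gamma n\rfloor$. Nonzero codewords exist and have weight greater than $\delta n\ge2t$. Expansion gives

$$\Sigma_t(\lambda)\le(en/t)^t\lambda^{\gamma t}=(e/3+o(1))^t.$$

Lemma C.1 with $\lambda=y$ proves (a), and with $\lambda=B$ it gives the heavy trap in (b).

For spin-glass order, put $p=1/(1+e^{1/T})$, so that $s(\pi)=h(p)$ and $B^2=4p(1-p)$. The lemma gives

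$$\liminf s^{(\min)}_{\rm conf}\ge r+(1-r)h(p)-h(3B^\gamma)-\zeta.$$

We use $4x(1-x)\le h(x)\le2\sqrt x$. For $\gamma\ge8$ we also have $B^{\gamma/2-2}\le B^{\gamma/4}\le(\delta/6)^{1/4}$. Therefore

$$(1-r)h(p)-h(3B^\gamma)\ge B^2\big[1-r-(24\delta)^{1/4}\big]>0.$$

Choosing $\zeta$ smaller than this number completes the proof. ∎

## Appendix D: The two ensembles

We use the configuration model for both ensembles. With probability tending to one, all but $o(n)$ constraints have tree neighborhoods out to a slowly diverging radius.

Root such a neighborhood at its constraint $i$. Call a bit $j\in\Lambda_i$ *stuck* if no vector $g$ with $g_j=1$, supported on $j$ and its descendants in $\Lambda_i$, satisfies all constraints of $S$ below $j$. Disjoint subtrees are independent, and $i$ is loose if none of its bits is stuck. We bound the probability of being stuck by $x_0=1$ at the outermost bits of $\Lambda_i$, and iterate inward to obtain bounds $x_1,\dots,x_R$. Then

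$$f_R\le wx_R+o(1).$$

By App. B, there is no heavy trap if $x_R\to0$.

### 1. Proof of Theorem V.1

Let $w=2b$, with multiple edges counted modulo two. For odd $b\ge3$ and $w>b$, the check matrix has full rank with probability tending to one [20, Lemma 3.27]. Thus $r=\frac12$.

*Expansion.* Expose the $bt$ edges leaving a set of $t\le n/(64w)$ bits. Each lands on a previously visited check with conditional probability at most $2wt/n$. If fewer than $bt/4$ edges do so, at least $bt/2$ checks are visited exactly once. The probability that some set of size $t$ fails is at most

$$\binom nt2^{bt}\Big(\frac{2wt}n\Big)^{bt/4}\le\Big[32ew\Big(\frac{32wt}n\Big)^{b/4-1}\Big]^t.$$

For large $b$ the bracket is at most $\frac12$, and it tends to zero for fixed $t$. The sum over $t$ is $o(1)$. Typical codes are therefore $(\delta,\gamma)$-expanding with $\delta=1/(128b)$ and $\gamma=b/2$.

Theorem IV.3 gives the bound on $T_{\rm mem}$. It also gives spin-glass order whenever $\ln\cosh(1/2T)\ge2\ln(768b)/b$. Since $\ln\cosh x\sim x^2/2$ as $x\to0$, this is the stated range.

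*Upper bound.* A bit is stuck when some child check lies in $S$ and has all its other bits stuck. We may therefore take

$$x_{j+1}=1-(1-qx_j^{w-1})^{b-1}.$$

Fix $0<\epsilon<1$ and suppose $q\le(1-\epsilon)\ln b/b$. For large $b$,

$$x_1\le1-b^{-1+\epsilon/2},\qquad x_2\le(\ln b)\,e^{-b^{\epsilon/2}}\le\tfrac12.$$

From then on, $x_{j+1}\le(\ln b)\,x_j^{w-1}\le x_j/2$. Since $q\le1/(4T^2)$, the upper bound on $T_{\rm G}$ follows. ∎

### 2. Proof of Theorem V.2

Let there be $N$ vertices and $n=7N/2$ edges. The configuration model is simple with probability bounded away from zero, so conditioning on simplicity preserves events of probability $1-o(1)$. A given set of $2s$ half-edges is matched within itself with probability

$$\binom ns\Big/\binom{2n}{2s}\le\binom ns^{-1}.\tag{D1}$$

*Full rank.* The dual of the Hamming code has seven nonzero words, all of weight four. A redundancy chooses one of these at each of $t\ge1$ vertices, so that the $4t$ chosen half-edges are matched among themselves. The expected number of such choices is at most $\binom Nt7^t/\binom n{2t}$.

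This is at most $(7t/N)^t$, so the terms with $t\le N/14$ sum to $o(1)$. For $t=aN$ it is at most $\mathrm{poly}(N)\,2^{N\phi(a)}$, where

$$\phi(a)=h(a)+a\log_27-\tfrac72h(4a/7).$$

On $[0.7,1]$ we have $\phi\le3-\frac72h(0.4)<0$. On $(0,0.7]$,

$$\phi''(a)\ln2=\frac2{a(1-4a/7)}-\frac1{a(1-a)}\ge0.$$

Since $\phi(0)=0$, convexity makes $\phi$ uniformly negative on $[1/14,1]$. So $H$ has full rank with probability tending to one.

*Lower bounds.* The generating function of one vertex is

$$W(z)=(1-\lambda)(1+7z^3+7z^4+z^7)+\lambda(1+z)^7.$$

Take $z=\frac15$ and $t=\lfloor n/26\rfloor$. Then $\binom ntz^{2t}\ge(1+z^2)^n/\mathrm{poly}(n)$, and Eq. (D1) gives

$$\mathbb E\,\Sigma_t(\lambda)\le\frac{W(z)^N}{z^{2t}\binom nt}\le\mathrm{poly}(n)\Big[\frac{W(z)^2}{(1+z^2)^7}\Big]^{N/2}.$$

At $\lambda=0.03$ we have $W(z)^2<1.306$, while $(1+z^2)^7>1.315$. By Markov's inequality and monotonicity, $\Sigma_t(\lambda)$ is typically exponentially small for all $\lambda\le0.03$.

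The all-ones string is a codeword, so Lemma C.1 applies. Taking $y=0.03$ gives

$$T_{\rm mem}\ge4/\ln(100/3)>1.14.$$

At $y=1/5000$ we have $B<2\sqrt y+6y<0.03$, so

$$T_{\rm G}\ge4/\ln5000>0.46.$$

*Upper bound.* An edge is stuck exactly when the vertex below it lies in $S$ and some dual word through that edge has its other three edges stuck. There are four such triples. Any two cover five edges, and any three cover all six. Inclusion–exclusion gives

$$x_{j+1}=q\,x_jF(x_j),\qquad F(x)=4x^2-6x^4+3x^5.$$

We have $F'(x)=x(8-24x^2+15x^3)$. The cubic factor decreases on $[0,1]$ and vanishes between $0.83$ and $0.84$. On that interval $|F'|<0.05$, and $F(0.83)<1.09$. Hence $F<1.1$ on $[0,1]$.

For $y\ge0.01$,

$$q=\frac{(1-y)^2}{(1+y)(1+7y)}<0.907.$$

Thus $x_{j+1}\le0.998\,x_j$, and there is no heavy trap. We conclude that $T_{\rm G}\le4/\ln100<0.87$. ∎
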